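\documentclass[11pt,english]{article}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear,round]{natbib}
\usepackage{babel}

\theoremstyle{plain}
\newtheorem{assumption}{Assumption}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\begin{document}

\title{Testing for observation-dependent regime switching:\\
a short proof of the Meitz--Saikkonen limit theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent The likelihood ratio test of a linear Gaussian autoregression
against a two-regime mixture autoregression is complicated by unidentified
nuisance parameters, boundary points, and singular information. Meitz and
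Saikkonen (2017) obtained its asymptotic null distribution under high-level
conditions, chiefly uniform consistency, a quadratic expansion in a
transformed parameter with a weakly convergent score, and a transformed
parameter space that is locally equal to a cone. This paper gives a short
proof of their theorem, with the same assumptions and conclusions. We bracket
the log-likelihood between two quadratics that differ only by a constant and
a scalar factor in the curvature. On a cone, multiplying the curvature by $c$
divides the supremum by $c$, so the two brackets determine the maximized
likelihood directly. No rate of convergence, auxiliary estimator, or
projection is needed.
\end{abstract}

\section{Introduction}

Mixture autoregressive models describe a time series that moves between
several linear regimes. The switching is called `observation-dependent' when
the probability of each regime is a function of past observations. Before
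such a model is used, one would like to know whether a single regime is
enough. The likelihood ratio (LR) test of this hypothesis is irregular in
three ways: the parameters of the regime probabilities vanish under the null,
the information matrix can be singular, and the transformation that removes
the singularity can put the true value on a boundary.

The asymptotic null distribution of the test was found by
\citet[Theorem 1]{ms2017}, henceforth MS. They build on
\citet{andrews1999,andrews2001} and \citet{zhu2006}, whose use of cones goes
back to \citet{chernoff1954}, and on the reparameterizations of
\citet{kasahara2015}. Their proof has six lemmas, and most of the work is in
the first three. These show that the transformed maximum likelihood (ML)
estimator is uniformly root-$T$ consistent, that it can be exchanged for a
second estimator minimizing a quadratic form, and that the resulting minimum
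can be taken over a cone. The second estimator needs its own rate, consistency
proof, and remainder estimate.

The most economical argument known to us for a problem of this generality is
that of \citet[Sec.~3.1]{ekvall2026}. They work with suprema of quadratics,
but retain the same three stages: a uniform rate (their Lemma 3.4), a
comparison of two approximate maximizers (Lemma 3.5), and a replacement of the
parameter set (Lemma 3.6). Their setting differs from that of MS. They expand
in the parameter itself and take the parameter sets to be closed, while
requiring only that these sets be approximated by cones.

A different technique is used by \citet[Sec.~3]{spokoiny2012} to prove a
finite-sample Wilks theorem. He encloses the log-likelihood between two
quadratics, one with reduced and one with increased curvature, and computes
their unconstrained maxima explicitly. We borrow this bracketing idea. We also
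use the homogeneity of cones, which is familiar from the maximization along
rays in \citet{gassiat2002} and \citet{liu2003}.

In this paper we combine these two ideas to prove the theorem of MS under its
original Assumptions 1--8, which are restated in Section 3. Over a general
cone $\Lambda$ the suprema of the brackets have no closed form, but none is
required, because
\begin{equation}
\sup_{\lambda\in\Lambda}\{2x'\lambda-c\,\lambda'\I\lambda\}
=c^{-1}\sup_{\lambda\in\Lambda}\{2x'\lambda-\lambda'\I\lambda\},\qquad c>0.
\label{eq:scale}
\end{equation}
The remainder condition of MS provides brackets with $c=1\pm o_p(1)$ on any
shrinking neighborhood of the true value, however slowly it shrinks.
Consistency of the estimator is therefore enough.

The proof is simpler than the earlier ones in three respects. (1) The three
stages above are replaced by a single application of a deterministic
inequality, whose proof takes a few lines. No rate is established, no second
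estimator is constructed, and the remainder never has to be shown to vanish at
an estimator. (2) The restricted likelihood is maximized exactly by least
squares, with no uniform law of large numbers. (3) The two maximized
likelihoods are subtracted before limits are taken, so their joint convergence
is not needed. The first point is the main one. The remaining ingredients are
known: the observation that a concave quadratic need only be maximized over a
ball, and the continuity argument based on it, are as in
\citet[eqn.~(14) and Lemma 3.7]{ekvall2026}, and the unconstrained coordinates
are eliminated as in \citet{andrews1999,andrews2001} and MS.

Section 2 describes the models. Section 3 states the assumptions, three
lemmas, and the theorem, and Section 4 concludes. The Appendix contains all
proofs.

We use the following notation. Vectors are columns, $(x,y)$ stacks $x$ and
$y$, $\norm{\cdot}$ is the Euclidean norm, and $\lambda_{\min}$ and
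$\lambda_{\max}$ are extreme eigenvalues. We write $W_{T\alpha}=o_{p\alpha}(1)$
if $\sup_{\alpha\in A}\norm{W_{T\alpha}}=o_p(1)$, and `w.p.a.1' for `with
probability approaching one'. A set $\Lambda$ is a cone if $c\Lambda=\Lambda$
for all $c>0$; it need not be closed or convex. The symbol $\Rightarrow$
denotes weak convergence in the space $\mathcal{B}(A,\R^k)$ of bounded
functions from $A$ to $\R^k$ with the supremum norm. Probabilities are outer
probabilities if measurability is in doubt.

\section{Mixture autoregressive models}

\subsection{General formulation}

Let $y_t$ be a scalar time series and put
$\bz_{t-1}=(1,y_{t-1},\ldots,y_{t-p})$. For
$\tilde\phi=(b,\sigma^2)\in\R^{p+1}\times(0,\infty)$, let $f_t(\tilde\phi)$ be
the $N(b'\bz_{t-1},\sigma^2)$ density at $y_t$. A known permutation matrix $P$
splits the parameter as $P\tilde\phi=(\beta,\phi)$, where $\beta$ is shared by
the two regimes and $\phi$ may switch. We also write $f_t(\beta,\phi)$ for
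$f_t(\tilde\phi)$. With $\varphi$ the counterpart of $\phi$ in the second
regime, the conditional log-likelihood of the mixture model is
\[
L_T(\alpha,\beta,\phi,\varphi)=\sum_{t=1}^T
\log\bigl[\alpha_tf_t(\beta,\phi)+(1-\alpha_t)f_t(\beta,\varphi)\bigr].
\]
The mixing weight $\alpha_t=\alpha_t(\alpha,\beta,\phi,\varphi)$ depends on
$\bz_{t-1}$ and involves a further parameter $\alpha$.

\subsection{Two particular examples}

\paragraph{LMAR Example.}
In the logistic model of \citet{wong2001}, the log-odds
$\log[\alpha_t/(1-\alpha_t)]$ are an affine function of lagged observations
with coefficient vector $\alpha$.

\paragraph{GMAR Example.}
In the Gaussian model of \citet{kalliovirta2015}, $\alpha\in(0,1)$, and the
odds $\alpha_t/(1-\alpha_t)$ equal $\alpha/(1-\alpha)$ times the ratio of the
stationary densities of the two linear regimes at $(y_{t-1},\ldots,y_{t-p})$.

\section{Test procedure}

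Assumptions 1--8 below are those of MS, with the same numbering and in more
compact notation.

\subsection{The null hypothesis and the LR test statistic}

\begin{assumption}
(i) The data follow a stationary Gaussian AR($p$) model whose parameter
$\tilde\phi^*=P^{-1}(\beta^*,\phi^*)$ is interior to a compact set
$\tilde\Phi$. Every point of $\tilde\Phi$ has $\sigma^2>0$ and an
autoregressive polynomial without zeros in the closed unit disk.
(ii) The parameter $(\alpha,\beta,\phi,\varphi)$ ranges over the compact set
$A\times B\times\Phi\times\Phi$, where $B\times\Phi=P\tilde\Phi$.
(iii) At every parameter value, $\alpha_t$ is a measurable function of
$\bz_{t-1}$ with values in $(0,1)$.
\end{assumption}

The null hypothesis is $\phi=\varphi$. Under this restriction $L_T$ is free of
$\alpha$ and equals $L_T^0(\tilde\phi)=\sum_{t=1}^T\log f_t(\tilde\phi)$. The
test statistic is $LR_T=\sup_{\alpha\in A}LR_T(\alpha)$, where
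\[
LR_T(\alpha)=2\Bigl[\,\sup_{B\times\Phi\times\Phi}L_T(\alpha,\cdot)
-\sup_{\tilde\Phi}L_T^0\Bigr].
\]
As a function of $\alpha$, this is nonnegative, and it is bounded because
$\sigma^2$ is bounded away from zero on $\tilde\Phi$.

\begin{assumption}
There are estimators
$(\hat\beta_{T\alpha},\hat\phi_{T\alpha},\hat\varphi_{T\alpha})\in
B\times\Phi\times\Phi$ such that
\begin{description}
\item[(i)] $L_T(\alpha,\hat\beta_{T\alpha},\hat\phi_{T\alpha},
\hat\varphi_{T\alpha})=\sup_{B\times\Phi\times\Phi}L_T(\alpha,\cdot)
+o_{p\alpha}(1)$,
\item[(ii)] $(\hat\beta_{T\alpha},\hat\phi_{T\alpha},\hat\varphi_{T\alpha})
=(\beta^*,\phi^*,\phi^*)+o_{p\alpha}(1)$.
\end{description}
\end{assumption}

\subsection{Reparameterized model}

For each $\alpha\in A$, let
$(\pi,\varpi)=\boldsymbol\pi_\alpha(\phi,\varphi)$ be new coordinates with
range $\Pi_\alpha=\boldsymbol\pi_\alpha(\Phi\times\Phi)$. We abbreviate
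\[
\psi=(\beta,\pi,\varpi),\quad \Psi_\alpha=B\times\Pi_\alpha,\quad
\psi^*=(\beta^*,\phi^*,0),\quad
\hat\psi_{T\alpha}=(\hat\beta_{T\alpha},
\boldsymbol\pi_\alpha(\hat\phi_{T\alpha},\hat\varphi_{T\alpha})).
\]

\begin{assumption}
(i) Each $\boldsymbol\pi_\alpha$ is a homeomorphism onto $\Pi_\alpha$.
(ii) It maps $\{\phi=\varphi\}$ onto $\Phi\times\{0\}$ and $(\phi^*,\phi^*)$
to $(\phi^*,0)$.
(iii) $\hat\psi_{T\alpha}=\psi^*+o_{p\alpha}(1)$.
\end{assumption}

\begin{assumption}
For each $\alpha\in A$, the maps $\alpha_t(\alpha,\cdot)$ and
$\boldsymbol\pi_\alpha^{-1}$ are at least twice continuously differentiable in
the interiors of their domains.
\end{assumption}

Define
$\ell_{T\alpha}(\psi)=2[L_T(\alpha,\beta,\boldsymbol\pi_\alpha^{-1}(\pi,\varpi))
-L_T^0(\tilde\phi^*)]$. Then $\ell_{T\alpha}(\psi^*)=0$ and
\begin{equation}
LR_T(\alpha)=\sup_{\Psi_\alpha}\ell_{T\alpha}
-2\Bigl[\sup_{\tilde\Phi}L_T^0-L_T^0(\tilde\phi^*)\Bigr].
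\label{eq:split}
\end{equation}

\subsection{Quadratic expansion of the log-likelihood function}

Singular information is accommodated by expanding in a transformed parameter
$\bth_\alpha:\Psi_\alpha\to\R^r$, which may contain powers and products of the
components of $\psi$. With $h_{T\alpha}(\psi)=T^{1/2}\bth_\alpha(\psi)$ and
$X_{T\alpha}=T^{-1/2}S_{T\alpha}$, the expansion is
\begin{equation}
\ell_{T\alpha}(\psi)=2X_{T\alpha}'h_{T\alpha}(\psi)
-h_{T\alpha}(\psi)'\I_\alpha h_{T\alpha}(\psi)+2R_T(\alpha,\psi).
\label{eq:exp}
\end{equation}

\begin{assumption}
Equation \eqref{eq:exp} holds for all $\alpha\in A$ and $\psi\in\Psi_\alpha$,
with terms as follows.
\begin{description}
\item[(i)] (a) $\bth_\alpha(\psi^*)=0$. (b) For each $\epsilon>0$ there is a
$\delta_\epsilon>0$, not depending on $\alpha$, such that
$\norm{\psi-\psi^*}\ge\epsilon$ implies
$\norm{\bth_\alpha(\psi)}\ge\delta_\epsilon$.
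\item[(ii)] The vector $S_{T\alpha}=\sum_{t=1}^Ts_{t\alpha}$ is
$\sigma(y_t,\,t\le T)$-measurable, free of $\psi$, and continuous in $\alpha$.
Moreover $X_{T\bullet}\Rightarrow S_\bullet$, a centered Gaussian process with
continuous paths and
$E[S_\alpha S_\alpha']=E[s_{t\alpha}s_{t\alpha}']=\I_\alpha$.
\item[(iii)] The matrix $\I_\alpha$ is non-random, symmetric, free of $\psi$,
and continuous in $\alpha$, with
$\inf_{\alpha\in A}\lambda_{\min}(\I_\alpha)>0$ and
$\sup_{\alpha\in A}\lambda_{\max}(\I_\alpha)<\infty$.
\item[(iv)] For every non-random positive sequence $\gamma_T\to0$,
\[
\sup_{\psi\in\Psi_\alpha:\,\norm{\psi-\psi^*}\le\gamma_T}
\frac{|R_T(\alpha,\psi)|}{(1+\norm{h_{T\alpha}(\psi)})^2}=o_{p\alpha}(1).
\]
\end{description}
\end{assumption}

\begin{assumption}
There are a cone $\Lambda\subset\R^r$ and a $\delta>0$ such that
$\bth_\alpha(\Psi_\alpha)\cap(-\delta,\delta)^r=\Lambda\cap(-\delta,\delta)^r$
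for all $\alpha\in A$.
\end{assumption}

Assumptions 5(i)(a) and 6 give $0\in\Lambda$.

\subsection{Asymptotic analysis of the quadratic expansion}

\paragraph{Bracketing on a cone.}
The following lemma is the core of the proof. It involves no probability, and
it does not require any supremum to be attained.

\begin{lem}\label{lem:bracket}
Let $\Lambda\subset\R^r$ be a cone containing $0$, let $x\in\R^r$, and let
$\I$ be a symmetric matrix with $\lambda_{\min}(\I)\ge\kappa>0$. Put
$g_c(\lambda)=2x'\lambda-c\,\lambda'\I\lambda$ and $Q=\sup_\Lambda g_1$.
Suppose that a set $N$, functions $h:N\to\R^r$ and $\ell:N\to\R$, and a number
$\eta\in[0,1/2]$ satisfy
\begin{description}
\item[(a)] $h(N)\cap K=\Lambda\cap K$, where
$K=\{\lambda:\norm{\lambda}\le4\norm{x}/\kappa\}$, and
\item[(b)] $|\ell-g_1(h)|\le\eta\,(1+h'\I h)$ on $N$.
\end{description}
Then
\begin{equation}
\frac{Q}{1+\eta}-\eta\;\le\;\sup_N\ell\;\le\;\frac{Q}{1-\eta}+\eta,
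\label{eq:sandwich}
\end{equation}
and in particular $|\sup_N\ell-Q|\le\eta\,(1+2\norm{x}^2/\kappa)$.
\end{lem}

Condition (b) allows a large error where $h$ is large. That error is absorbed
into the curvature, which is why the size of $h$ at the estimator never has to
be controlled.

\paragraph{The maximized likelihood.}
Applying Lemma \ref{lem:bracket} on a slowly shrinking neighborhood of
$\psi^*$ evaluates the first term of \eqref{eq:split}. Define
\[
Q_\alpha(x)=\sup_{\lambda\in\Lambda}\{2x'\lambda-\lambda'\I_\alpha\lambda\}.
\]

\begin{lem}\label{lem:full}
Under Assumptions 1--6,
$\sup_{\Psi_\alpha}\ell_{T\alpha}=Q_\alpha(X_{T\alpha})+o_{p\alpha}(1)$.
\end{lem}

\subsection{The LR test statistic}

\subsubsection{Derivation of the limiting distribution}

The last two assumptions relate the expansion to the linear model. For vectors
in $\R^r$ and $r\times r$ matrices, the subscript $\theta$ selects the first
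$p+2$ coordinates and $\vartheta$ selects the others.

\begin{assumption}
$\Lambda=\R^{p+2}\times\Lambda_\vartheta$ for a cone $\Lambda_\vartheta$.
\end{assumption}

\begin{assumption}
$S_{T\theta\alpha}$ equals the score
$S_T^0=\sum_{t=1}^T\nabla\log f_t(\tilde\phi^*)$ of the linear model.
\end{assumption}

Thus $s_{t\theta\alpha}=\nabla\log f_t(\tilde\phi^*)$, and neither
$X_T^0:=X_{T\theta\alpha}$ nor
$\I^0:=\I_{\theta\theta\alpha}=E[s_{t\theta\alpha}s_{t\theta\alpha}']$ depends
on $\alpha$. The second term of \eqref{eq:split} has the classical form.

\begin{lem}\label{lem:null}
Under Assumptions 1, 5, and 8,
\[
2\Bigl[\sup_{\tilde\Phi}L_T^0-L_T^0(\tilde\phi^*)\Bigr]
=X_T^{0\prime}(\I^0)^{-1}X_T^0+o_p(1).
\]
\end{lem}

By Lemmas \ref{lem:full} and \ref{lem:null}, $LR_T(\bullet)$ is asymptotically
a fixed function of the score process. This leads to the theorem of MS.

\begin{thm}\label{thm:main}
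Suppose Assumptions 1--8 hold. Put $Z_\alpha=\I_\alpha^{-1}S_\alpha$,
$J_\alpha=[(\I_\alpha^{-1})_{\vartheta\vartheta}]^{-1}$, and
\[
LR(\alpha)=Z_{\vartheta\alpha}'J_\alpha Z_{\vartheta\alpha}
-\inf_{v\in\Lambda_\vartheta}
(v-Z_{\vartheta\alpha})'J_\alpha(v-Z_{\vartheta\alpha}).
\]
Then
\begin{description}
\item[(i)] $LR_T(\bullet)\Rightarrow LR(\bullet)$, and
\item[(ii)] $LR_T\overset{d}{\to}\sup_{\alpha\in A}LR(\alpha)$.
\end{description}
\end{thm}

\subsubsection{Examples (continued)}

Checking Assumptions 1--8 in a given model is a separate task from proving the
theorem. For the two examples it is carried out in Appendices B and C of MS,
and we do not revisit it. We only record the cones that arise.

\paragraph{LMAR Example.}
MS take $A$ to exclude constant mixing weights. Then
$\bth_\alpha(\psi)=\psi-\psi^*$ and $\Lambda=\R^r$, so the infimum in
$LR(\alpha)$ is zero. In this case Lemma \ref{lem:bracket} reduces to the
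unconstrained bracketing argument of \citet{spokoiny2012}.

\paragraph{GMAR Example.}
MS assume a common intercept and take $A$ to be a compact subinterval of
$(0,1)$. The $\vartheta$ block of $\bth_\alpha(\psi)$ lists the distinct
entries of $\alpha(1-\alpha)\varpi\varpi'$, and $\Lambda_\vartheta$ corresponds
to the positive semidefinite matrices of rank at most one. This cone is not
convex, which makes no difference to \eqref{eq:scale}.

\section{Conclusions}

We have reproved the limit theorem of MS under its original high-level
assumptions. Their remainder condition amounts to a small constant plus a
small relative change in curvature, and on a cone the effect of such a change
on the supremum is known exactly. The distribution of the LR statistic can
therefore be derived without studying the ML estimator beyond its assumed
consistency. The argument uses the local equality of the parameter space to a
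cone, as assumed by MS. We have not treated the more general approximating
cones of \citet{ekvall2026}.

\appendix
\section*{Appendix}
\section{Proofs of the results}

Apart from the ergodic theorem, we use two standard facts about weak
convergence in metric spaces \citep[Theorems 18.10 and 18.11]{vdv1998}. If
$W_T\Rightarrow W$ and $F$ is continuous, then $F(W_T)\Rightarrow F(W)$
(continuous mapping theorem). If $W_T\Rightarrow W$ and the distance between
$W_T$ and $\tilde W_T$ is $o_p(1)$, then $\tilde W_T\Rightarrow W$ (Slutsky's
lemma). The first fact and Assumption 5(ii) give
\begin{equation}
M_T:=\sup_{\alpha\in A}\norm{X_{T\alpha}}=O_p(1).
\label{eq:M}
\end{equation}
Outside the proof of Lemma \ref{lem:bracket}, we set
$\kappa=\min\{1,\inf_{\alpha\in A}\lambda_{\min}(\I_\alpha)\}>0$.

\begin{proof}[\textbf{Proof of Lemma \ref{lem:bracket}}]
Let $c\ge1/2$. Then $g_c(0)=0$, while
$g_c(\lambda)\le\norm{\lambda}(2\norm{x}-\kappa\norm{\lambda}/2)<0$ outside
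$K$. By (a), the sets $h(N)$ and $\Lambda$ agree on $K$ and both contain $0$,
so $g_c$ has the same supremum over each. Since
$g_c(\lambda)=g_1(c\lambda)/c$ and $c\Lambda=\Lambda$,
\[
\sup_Ng_c(h)=\sup_\Lambda g_c=Q/c.
\]
Condition (b) says that
$g_{1+\eta}(h)-\eta\le\ell\le g_{1-\eta}(h)+\eta$, and taking suprema over $N$
gives \eqref{eq:sandwich}. The last claim follows from
$|(1\pm\eta)^{-1}-1|\le2\eta$ and
$0\le Q\le\sup_{u\ge0}\{2\norm{x}u-\kappa u^2\}=\norm{x}^2/\kappa$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:full}}]
Choose a non-random positive sequence $\gamma_T\to0$ for which the sets
$N_{T\alpha}=\{\psi\in\Psi_\alpha:\norm{\psi-\psi^*}\le\gamma_T\}$ satisfy
\begin{description}
\item[(N1)] w.p.a.1, $\hat\psi_{T\alpha}\in N_{T\alpha}$ for all $\alpha$;
\item[(N2)] for all large $T$ and all $\alpha$, $N_{T\alpha}$ contains every
$\psi\in\Psi_\alpha$ with $\norm{\bth_\alpha(\psi)}\le T^{-1/4}$.
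\end{description}
Assumption 3(iii) provides a sequence with property (N1). For (N2), note that
the supremum of $\norm{\psi-\psi^*}$ over all pairs $(\alpha,\psi)$ with
$\norm{\bth_\alpha(\psi)}\le T^{-1/4}$ tends to zero: by Assumption 5(i)(b),
it is at most $\epsilon$ once $T^{-1/4}<\delta_\epsilon$. The larger of the two
sequences has both properties.

We apply Lemma \ref{lem:bracket} with
$(x,\I,N,h,\ell)=(X_{T\alpha},\I_\alpha,N_{T\alpha},h_{T\alpha},\ell_{T\alpha})$.
For large $T$ we have $T^{-1/4}<\delta$, so (N2) and Assumption 6 show that
$\bth_\alpha(N_{T\alpha})$ and $\Lambda$ agree on the ball
$\{\norm{\lambda}\le T^{-1/4}\}$. Multiplying by $T^{1/2}$, we see that
$h_{T\alpha}(N_{T\alpha})$ and $\Lambda$ agree on
$\{\norm{\lambda}\le T^{1/4}\}$. Hence (a) holds for all $\alpha$ when
$4M_T/\kappa\le T^{1/4}$, which is true w.p.a.1 by \eqref{eq:M}.

For (b), let $\rho_T=o_p(1)$ be the supremum over $\alpha$ of the left-hand
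side in Assumption 5(iv). For all $\alpha$ and all $\psi\in N_{T\alpha}$,
writing $h=h_{T\alpha}(\psi)$,
\[
|2R_T(\alpha,\psi)|\le4\rho_T(1+\norm{h}^2)
\le(4\rho_T/\kappa)(1+h'\I_\alpha h).
\]
By \eqref{eq:exp}, (b) holds with $\eta_T=4\rho_T/\kappa$, and $\eta_T\le1/2$
w.p.a.1. Therefore, w.p.a.1,
\[
\sup_{\alpha\in A}\Bigl|\,\sup_{N_{T\alpha}}\ell_{T\alpha}
-Q_\alpha(X_{T\alpha})\Bigr|\le\eta_T(1+2M_T^2/\kappa)=o_p(1).
\]
By (N1) and Assumption 2(i), replacing $N_{T\alpha}$ with $\Psi_\alpha$ changes
the inner supremum by $o_{p\alpha}(1)$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:null}}]
Write $\tilde\phi^*=(b_*,\sigma_*^2)$. The innovation
$\varepsilon_t=(y_t-b_*'\bz_{t-1})/\sigma_*$ is standard normal and independent
of $\bz_{t-1}$. Set
\[
a_T=T^{-1/2}\sum_{t=1}^T\bz_{t-1}\varepsilon_t,\qquad
d_T=T^{-1/2}\sum_{t=1}^T(\varepsilon_t^2-1),\qquad
H_T=T^{-1}\sum_{t=1}^T\bz_{t-1}\bz_{t-1}',
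\]
and $H=E[\bz_{t-1}\bz_{t-1}']$. Differentiating $\log f_t$ gives
\[
X_T^0=\Bigl(\frac{a_T}{\sigma_*},\frac{d_T}{2\sigma_*^2}\Bigr),\qquad
\I^0=\operatorname{diag}\Bigl(\frac{H}{\sigma_*^2},\frac1{2\sigma_*^4}\Bigr),
\qquad X_T^{0\prime}(\I^0)^{-1}X_T^0=a_T'H^{-1}a_T+\frac{d_T^2}{2}.
\]
Here $H$ is positive definite by Assumption 5(iii), $a_T$ and $d_T$ are
$O_p(1)$ by \eqref{eq:M}, and $H_T\to H$ almost surely by the ergodic theorem.

W.p.a.1, the maximizer of $L_T^0$ over $\R^{p+1}\times(0,\infty)$ is given by
least squares:
\[
\hat b=b_*+T^{-1/2}\sigma_*H_T^{-1}a_T,\qquad
\hat\sigma^2=\sigma_*^2(1+w_T),\qquad
w_T=T^{-1/2}d_T-T^{-1}a_T'H_T^{-1}a_T.
\]
It converges in probability to the interior point $\tilde\phi^*$, so it lies in
$\tilde\Phi$ w.p.a.1. On that event,
\begin{align*}
2\Bigl[\sup_{\tilde\Phi}L_T^0-L_T^0(\tilde\phi^*)\Bigr]
&=T^{1/2}d_T-T\log(1+w_T)\\
&=a_T'H_T^{-1}a_T+T[w_T-\log(1+w_T)].
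\end{align*}
Since $T^{1/2}w_T=d_T+o_p(1)$ and $w-\log(1+w)=w^2/2+O(|w|^3)$ as $w\to0$, this
equals $a_T'H^{-1}a_T+d_T^2/2+o_p(1)$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:main}}]
Put $G_\alpha(x)=Q_\alpha(x)-x_\theta'(\I^0)^{-1}x_\theta$. By
\eqref{eq:split} and Lemmas \ref{lem:full} and \ref{lem:null},
\[
LR_T(\alpha)=G_\alpha(X_{T\alpha})+o_{p\alpha}(1).
\]
If $\norm{x}\le C$, then $2x'\lambda-\lambda'\I_\alpha\lambda<0$ for
$\norm{\lambda}>2C/\kappa$, so such $\lambda$ can be omitted from the supremum
defining $Q_\alpha(x)$. Hence $Q_\alpha$ is Lipschitz on $\{\norm{x}\le C\}$
with constant $4C/\kappa$, for every $\alpha$. As also $Q_\alpha(0)=0$, the map
$x_\bullet\mapsto G_\bullet(x_\bullet)$ is continuous from
$\mathcal{B}(A,\R^r)$ to $\mathcal{B}(A,\R)$. Assumption 5(ii), the continuous
mapping theorem, and Slutsky's lemma give
$LR_T(\bullet)\Rightarrow G_\bullet(S_\bullet)$.

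To identify the limit, fix $\alpha$ and drop it from the notation. The formula
for a partitioned inverse gives
\[
J=\I_{\vartheta\vartheta}-\I_{\vartheta\theta}(\I^0)^{-1}\I_{\theta\vartheta},
\qquad JZ_\vartheta=S_\vartheta-\I_{\vartheta\theta}(\I^0)^{-1}S_\theta.
\]
By Assumption 7, $\lambda=(u,v)$ ranges over
$\R^{p+2}\times\Lambda_\vartheta$. For fixed $v$,
\begin{align*}
\max_u\{2S'\lambda-\lambda'\I\lambda\}
&=(S_\theta-\I_{\theta\vartheta}v)'(\I^0)^{-1}(S_\theta-\I_{\theta\vartheta}v)
+2S_\vartheta'v-v'\I_{\vartheta\vartheta}v\\
&=S_\theta'(\I^0)^{-1}S_\theta+2Z_\vartheta'Jv-v'Jv.
\end{align*}
Therefore
\[
G(S)=\sup_{v\in\Lambda_\vartheta}\{2Z_\vartheta'Jv-v'Jv\}
=Z_\vartheta'JZ_\vartheta
-\inf_{v\in\Lambda_\vartheta}(v-Z_\vartheta)'J(v-Z_\vartheta),
\]
which proves (i). Part (ii) follows from (i) because the supremum over $A$ is a
continuous functional on $\mathcal{B}(A,\R)$.
\end{proof}

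\begin{thebibliography}{13}

\bibitem[{Andrews(1999)}]{andrews1999}
Andrews, D.~W.~K., 1999. Estimation when a parameter is on a boundary.
Econometrica 67, 1341--1383.

\bibitem[{Andrews(2001)}]{andrews2001}
Andrews, D.~W.~K., 2001. Testing when a parameter is on the boundary of the
maintained hypothesis. Econometrica 69, 683--734.

\bibitem[{Chernoff(1954)}]{chernoff1954}
Chernoff, H., 1954. On the distribution of the likelihood ratio. Annals of
Mathematical Statistics 25, 573--578.

\bibitem[{Ekvall et~al.(2026)}]{ekvall2026}
Ekvall, K.~O., H\"ossjer, O., Bottai, M., Albin, J.~M.~P., 2026. Asymptotics
for likelihood ratio tests of boundary points with singular information and
unidentifiable nuisance parameters. arXiv:2605.08471.

\bibitem[{Gassiat(2002)}]{gassiat2002}
Gassiat, E., 2002. Likelihood ratio inequalities with applications to various
mixtures. Annales de l'Institut Henri Poincar\'e, Probabilit\'es et
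Statistiques 38, 897--906.

\bibitem[{Kalliovirta et~al.(2015)}]{kalliovirta2015}
Kalliovirta, L., Meitz, M., Saikkonen, P., 2015. A Gaussian mixture
autoregressive model for univariate time series. Journal of Time Series
Analysis 36, 247--266.

\bibitem[{Kasahara and Shimotsu(2015)}]{kasahara2015}
Kasahara, H., Shimotsu, K., 2015. Testing the number of components in normal
mixture regression models. Journal of the American Statistical Association
110, 1632--1645.

\bibitem[{Liu and Shao(2003)}]{liu2003}
Liu, X., Shao, Y., 2003. Asymptotics for likelihood ratio tests under loss of
identifiability. Annals of Statistics 31, 807--832.

\bibitem[{Meitz and Saikkonen(2017)}]{ms2017}
Meitz, M., Saikkonen, P., 2017. Testing for observation-dependent regime
switching in mixture autoregressive models. arXiv:1711.03959.

\bibitem[{Spokoiny(2012)}]{spokoiny2012}
Spokoiny, V., 2012. Parametric estimation. Finite sample theory. Annals of
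Statistics 40, 2877--2909.

\bibitem[{van~der Vaart(1998)}]{vdv1998}
van~der Vaart, A.~W., 1998. Asymptotic Statistics. Cambridge University Press.

\bibitem[{Wong and Li(2001)}]{wong2001}
Wong, C.~S., Li, W.~K., 2001. On a logistic mixture autoregressive model.
Biometrika 88, 833--846.

\bibitem[{Zhu and Zhang(2006)}]{zhu2006}
Zhu, H., Zhang, H., 2006. Asymptotics for estimation and testing procedures
under loss of identifiability. Journal of Multivariate Analysis 97, 19--45.

\end{thebibliography}

\end{document}
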